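\documentclass[leqno]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\om}{\overline{m}}
\newcommand{\um}{\underline{m}}

\begin{document}

\title{Non-uniqueness of Bounded Solutions for Viscous Hamilton--Jacobi Equations and Markovian BSDEs with Quadratic Growth and Measurable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the equation $\partial_tu=\frac12\Delta u+f(\nabla u)$, with $f$ of quadratic growth, can have a continuum of bounded smooth solutions with the same bounded measurable initial value. This happens in every dimension, for an explicit real analytic perturbation $f$ of $\frac12|z|^2$. The initial value is the indicator of an open set whose boundary has measure zero. For bounded strong solutions, non-uniqueness with a datum of this kind is generic in $f$, in the sense of Baire. In the other direction, uniqueness holds for all bounded measurable data when $f$ is continuous, has quadratic growth and satisfies an Osgood condition on dilations at infinity. This covers every continuous $f=o(|z|^2)$. In dimension at least two, the Osgood condition is optimal among concave moduli. Both uniqueness and non-uniqueness carry over to double barrier reflected BSDEs whose state process is a Brownian motion.
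\end{abstract}

\medskip
\textbf{AMS Classification subjects: }35A02, 35K58, 35F21, 60H10, 60H30, 91A15.

\section{Introduction}

A digital option pays one unit if the underlying ends in a prescribed set $E$, and nothing otherwise. When the underlying is a Brownian motion $x+W$, the price does not depend on what the contract says about a null set of outcomes, and it can be computed by smoothing the payoff. The same is true of the risk-sensitive value $\log\mathbb{E}\exp\{1_E(x+W_T)\}$. This value is $u(T,x)$, where $u$ solves
\begin{equation}
\partial_tu=\tfrac12\Delta u+f(\nabla u)\quad\text{in }(0,T]\times\R^d,\qquad u(0,\cdot)=g,
\label{pde}
\end{equation}
with $f(z)=\frac12|z|^2$ and $g=1_E$. In risk-sensitive games \cite{EH}, and more generally when the payoff is defined by a backward stochastic differential equation (BSDE), the Hamiltonian $f$ need not be convex. The standard assumption is then that it grows at most quadratically.

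One expects a bounded solution of (\ref{pde}) to be determined by $g$ under this assumption. The equation is scalar and uniformly parabolic, it involves neither $x$ nor $u$, and uniqueness holds as soon as $g$ agrees almost everywhere with a uniformly continuous function. We prove that this expectation is false. Write $\langle z\rangle=(1+|z|^2)^{1/2}$ and, for any $\varepsilon>0$, let
\begin{equation}
f(z)=\frac12|z|^2+\varepsilon\langle z\rangle^2\,
\frac{\sin\log\langle z\rangle}{\big(\sin^2\log\langle z\rangle+\langle z\rangle^{-2}\big)^{1/4}} .
\label{example}
\end{equation}
In every dimension there is an open set $E$, with boundary of measure zero, for which (\ref{pde}) with $g=1_E$ has a continuum of bounded solutions. They are smooth for $t>0$, and they take the initial value continuously at each point outside $\partial E$.

Quadratic growth is the first order of growth at which this can occur: we prove uniqueness for all bounded measurable data whenever $f$ is continuous and $f(z)=o(|z|^2)$. At the quadratic order, what matters is the size of $f(\lambda z)-\lambda f(z)$ for large $z$ and $\lambda$ close to $1$. A bound by $\omega(|\lambda-1|)|z|^2$, in the asymptotic sense of (\ref{upper}) below, gives uniqueness if $\int_0dp/\omega(p)=\infty$. For $d\ge2$ and any concave modulus $\omega$ with $\int_0dp/\omega(p)<\infty$, there is a smooth counterexample satisfying this bound.

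The theory of BSDEs with quadratic growth starts with Kobylanski \cite{K}. She obtained bounded solutions for continuous coefficients, and uniqueness under conditions which reduce here to $|\nabla f(z)|\le C(1+|z|)$. Uniqueness is also known for convex coefficients \cite{BH} and for uniformly continuous ones \cite{J}; see \cite{BR} and the survey \cite{FHT} for later work. For the equations with two reflecting barriers of Cvitani\'c and Karatzas \cite{CK}, Hamad\`ene and Hdhiri \cite{HH} constructed a maximal solution when the coefficient is continuous with quadratic growth. Hamad\`ene, Rotenstein and Z\u{a}linescu \cite{HRZ} took this maximal solution as the payoff of a mixed zero-sum game. They allow $\partial_zF$ to grow like $|z|^2$ and assume that the terminal function is continuous. They observe that the value of the game does not depend on the solution selected, and suggest that uniqueness for the BSDE could be derived from this. Their remark is our starting point. The function (\ref{example}) satisfies their assumptions, and we show that for it the continuity of the terminal function cannot be relaxed to continuity almost everywhere. We also show that the constant $C$ in Kobylanski's condition cannot be replaced by any function of $|z|$ tending to infinity, even for terminal values of the form $g(W_T)$.

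On the analytic side, (\ref{pde}) has mostly been studied for $f(z)=\pm|z|^q$ (see \cite{BSW,GGK}). The examples of non-uniqueness that we know of involve unbounded solutions \cite{ADP,BSW}, BSDEs with superquadratic growth \cite{DHB}, or systems \cite{CP,Wa}. We know of no earlier example of two bounded solutions of (\ref{pde}) under quadratic growth.

Our construction adds to the datum a sequence of oscillations with widely separated frequencies. Each one is dissipated almost at once and leaves a small residue through the nonlinear term. This mechanism is the one used for the Navier--Stokes equations by Bourgain and Pavlovi\'c \cite{BP} and by Coiculescu and Palasek \cite{CP}. Infinitely many separated scales also appear in Nadirashvili's example \cite{N} for elliptic equations with measurable coefficients. The obstacle in our case is the maximum principle, which forbids the uniform distance between two solutions to grow. We therefore keep two data a fixed distance apart on smaller and smaller sets. They have the form $s$ and $\psi(s)$, where $\psi$ is concave and has two fixed points. The oscillations make $s$ perform a random walk which ends at these fixed points, while the two solutions at time $T$ hardly change. The proof of uniqueness also uses a concave change of unknown, an idea which goes back to Barles and Murat \cite{BM} and to \cite{K}.

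Section 2 collects the basic facts on (\ref{pde}). Section 3 states the main results and Section 4 proves them, beginning with uniqueness. Section 5 returns to reflected BSDEs and to the game of \cite{HRZ}.

\section{Preliminaries. Notations. Hypothesis}

We fix $T>0$ and $d\ge1$. We write $\cL=\partial_t-\frac12\Delta$, $P_t=e^{t\Delta/2}$, and $\|\cdot\|$ for the (essential) supremum norm. The bounded uniformly continuous functions on $\R^d$ form the space $BUC$. Throughout the paper,
\begin{equation}
f:\R^d\to\R\ \text{ is continuous and }\ |f(z)|\le C(1+|z|^2)
\tag{H}\label{H}
\end{equation}
for a constant $C>0$. The letters $c_1,C_1$ denote positive constants which may change from line to line.

Let $\cW$ be the set of bounded continuous functions $u$ on $(0,T]\times\R^d$ such that $\partial_tu$ and $D^2u$ belong to $L^p_{\rm loc}((0,T]\times\R^d)$ for all $p<\infty$. Such functions have a continuous gradient. We write $u(0)=g$ if $u(t,\cdot)\to g$ in $L^1_{\rm loc}$ as $t\to0$.

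\begin{definition}
Let $g$ be bounded and measurable. A solution of (\ref{pde}) is a function $u\in\cW$ with $\cL u=f(\nabla u)$ a.e.\ and $u(0)=g$. It is regular if $\nabla u$ is bounded on $[t,T]\times\R^d$ for each $t>0$.
\end{definition}

If $f$ is smooth, solutions are smooth for $t>0$ by the Schauder estimates. The facts below are standard in nature. We prove them because $f$ is only continuous.

\begin{lemma}\label{explemma}
Let $0\le s<T$ and $\Lambda>0$. Let $D\in\cW$ satisfy $\cL D\le K+\Lambda|\nabla D|^2$ a.e.\ on $(s,T)\times\R^d$. If $s=0$, assume that $D(0)$ exists. Then, for $s<t\le T$,
\[
D(t)\le K(t-s)+\frac1{2\Lambda}\log P_{t-s}\,e^{2\Lambda D(s)}.
\]
\end{lemma}

\begin{proof}
The function $\exp\{2\Lambda(D-Kt)\}$ is a bounded subsolution of the heat equation. This gives the result for $s>0$, and we may let $s\to0$.
\end{proof}

In particular, every solution satisfies
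\begin{equation}
-Ct-\frac1{2C}\log P_te^{-2Cg}\le u(t)\le Ct+\frac1{2C}\log P_te^{2Cg}.
\label{squeeze}
\end{equation}
As $t\to0$, both bounds tend to $g$ almost everywhere, and uniformly if $g\in BUC$. They are continuous at $(0,x)$ if $g$ is continuous at $x$.

By (\ref{H}), for all $R,\eta>0$ there is $\Lambda$ such that
\begin{equation}
|f(z+y)-f(z)|\le\eta+\Lambda|y|^2\qquad(|z|\le R,\ y\in\R^d).
\label{local}
\end{equation}
Applying Lemma \ref{explemma} to $u-v$ and letting $\eta\to0$, we obtain:

\begin{lemma}[comparison]\label{comparison}
Let $u,v\in\cW$ satisfy $\cL u\le f(\nabla u)$ and $\cL v\ge f(\nabla v)$ a.e.\ on $(s,T)\times\R^d$, and let one of them have a bounded gradient there. If $s=0$, assume that $u(0)$ and $v(0)$ exist. Then $u(t)-v(t)\le\operatorname{ess\,sup}\,(u(s)-v(s))$ for $s<t\le T$.
\end{lemma}

\begin{proposition}\label{basic}
\begin{enumerate}
\item[(i)] For each bounded measurable $g$ there is a solution with $|\nabla u(t,x)|\le\|g\|/\sqrt t$. If $g$ is $R$-Lipschitz, it also satisfies $|\nabla u|\le R$.
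\item[(ii)] For $g\in BUC$ the solution is unique; we denote it by $S_tg$. The maps $S_t$ form a semigroup on $BUC$, preserve order, commute with the addition of constants and are contractions for $\|\cdot\|$.
\item[(iii)] Let $g_n\in BUC$ be uniformly bounded and converge a.e.\ to $g$. A subsequence of $S_tg_n$ converges locally uniformly on $(0,T]\times\R^d$ to a regular solution with datum $g$. If $g_n$ and $g$ are continuous and $\mathbb{Z}^d$-periodic, then $\|S_Tg_n-S_Tg\|\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose first that $f$ and $g$ are smooth and bounded, with bounded derivatives. Then there is a classical solution with bounded derivatives. Comparison with its translates gives $|\nabla u|\le\|\nabla g\|$. For the other bound we double the variables, following Kruzhkov (see \cite{AC}). Fix a unit vector $e$ and put $N(t,x,r)=u(t,x+re)-u(t,x-re)$ for $r\ge0$. Since $\partial_r^2N=\partial_e^2N$, there is a bounded vector field $B$ such that
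\[
\partial_tN=\tfrac12(\Delta_x-\partial_e^2+\partial_r^2)N+B\cdot\nabla_xN .
\]
Moreover $N=0$ for $r=0$, and $N\le2\|g\|$ for $t=0$. The maximum principle gives $N\le2\|g\|\operatorname{erf}(r/\sqrt{2t})$, and therefore $\partial_eu\le\|g\|/\sqrt t$.

In general, mollify $g$ and approximate $f$ locally uniformly by functions in $C_c^\infty$ which satisfy (\ref{H}) with constant $2C$. The solutions $u_n$ are uniformly bounded, and so are $\nabla u_n$ and $\cL u_n$ away from $t=0$. By the interior $L^p$ estimates \cite[Chapter IV]{LSU}, a subsequence converges locally uniformly, with its gradient, to some $u\in\cW$ which solves the equation. The bounds (\ref{squeeze}), with $2C$, pass to the limit and give $u(0)=g$.

(ii) If $\tilde g$ is bounded and Lipschitz, and $\tilde u$ is the solution given by (i), Lemma \ref{comparison} shows that every solution with datum $g$ lies within $\|g-\tilde g\|$ of $\tilde u$. This gives uniqueness for $g\in BUC$. The remaining properties follow from uniqueness and the same lemma.

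(iii) The first assertion follows from the compactness argument in (i). The second follows from the first and from (ii).
\end{proof}

\section{Main results}

\subsection{The setting of the problem}

We measure in two ways how $f$ responds to a dilation of a large gradient. The first is pointwise. For $0<\lambda<2$, set
\begin{equation}
\om(\lambda):=\limsup_{|z|\to\infty,\ |\tilde z-\lambda z|/|z|\to0}\ \frac{f(\tilde z)-\lambda f(z)}{|z|^2}.
\label{upper}
\end{equation}

The second is an average along the heat flow. Let $\cH(f)$ be the set of all locally uniform limits of $q_k^{-2}f(q_k\,\cdot)$ along sequences $q_k\to\infty$. Each $H\in\cH(f)$ is continuous and satisfies $|H(z)|\le C|z|^2$.

\begin{definition}
A profile is a nonzero Lipschitz function $w$ on $\R^d$ which is periodic with respect to some lattice and has mean zero. Writing $\mathbf{M}$ for the mean over a period, we set
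\[
I_H(w):=\int_0^\infty\mathbf{M}\big[H(\nabla P_\tau w)\big]\,d\tau,\qquad
Q(H,w,\lambda):=\frac{I_H(\lambda w)-\lambda I_H(w)}{\mathbf{M}[w^2]},
\]
and $\um(\lambda):=\sup\{Q(H,w,\lambda):H\in\cH(f),\ w\text{ a profile}\}$.
\end{definition}

Since $\int_0^\infty\mathbf{M}[|\nabla P_\tau w|^2]\,d\tau=\mathbf{M}[w^2]$, we have $\um\le\om$ and
\begin{equation}
|I_H(w)|\le C\,\mathbf{M}[w^2].
\label{Ibound}
\end{equation}
The map $\lambda\mapsto I_H(\lambda w)$ is continuous. The supremum defining $\um$ may be restricted to smooth profiles with $\mathbf{M}[w^2]=1$. Indeed, $Q(H,P_\tau w,\lambda)\to Q(H,w,\lambda)$ as $\tau\to0$, and $Q$ is unchanged when $w$ is replaced by $rw(\cdot/r)$.

Our two conditions are the following. In the first, $1/0=\infty$.
\begin{enumerate}
\item[(U)] $\displaystyle\int_{1-\delta}^{1+\delta}\frac{d\lambda}{\om(\lambda)^+}=\infty$ for every $\delta\in(0,1)$.
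\item[(N)] There are $\delta\in(0,1)$ and a continuous function $\omega$ on $[0,\delta]$, zero at $0$ and positive elsewhere, such that
\[
\um(\lambda)\ge\omega(|\lambda-1|)\quad\text{for }|\lambda-1|\le\delta,\qquad\int_0^\delta\frac{dp}{\omega(p)}<\infty .
\]
\end{enumerate}
Neither condition is affected by adding to $f$ a continuous function which is $o(|z|^2)$. Except for profiles, ``periodic'' will mean $\mathbb{Z}^d$-periodic.

\subsection{Results}

\begin{theorem}[Non-uniqueness]\label{nonuniq}
Assume (\ref{H}) and (N). Let $g_0$ be continuous and periodic, and let $c>0$. There are a periodic open set $E$ whose boundary has measure zero, a number $\kappa>0$, and two regular solutions $u^-,u^+$ of (\ref{pde}) with $g=g_0+c1_E$, such that
\[
u^+(T,x)\ge u^-(T,x)+\kappa\qquad\text{for all }x\in\R^d .
\]
Every number between $u^-(T,0)$ and $u^+(T,0)$ is the value at $(T,0)$ of a regular solution with the same datum.
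\end{theorem}

\begin{theorem}[Examples]\label{examples}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] For each $\varepsilon>0$, the real analytic function (\ref{example}) satisfies (\ref{H}) and (N), and $|\nabla f(z)|\le C_1\langle z\rangle^{3/2}$.
\item[(ii)] Fix $C>0$, and give the set of functions satisfying (\ref{H}) the completely metrizable topology of locally uniform convergence. Then (N) holds on a dense $G_\delta$ subset.
\end{enumerate}
\end{theorem}

\begin{theorem}[Uniqueness]\label{uniq}
Assume (\ref{H}) and (U). Then (\ref{pde}) has exactly one solution for each bounded measurable $g$.
\end{theorem}

\begin{remark}
Condition (U) holds if $\om(\lambda)\le C_1|\lambda-1|$ on one side of $1$. Under (\ref{H}), this is the case when $f=f_0+o(|z|^2)$ and $f_0$ is of one of the following kinds: zero; locally Lipschitz with $|\nabla f_0|\le C_1(1+|z|)$; continuous and positively homogeneous of degree two; a monotone function of $|z|$. In the last case one uses $\lambda<1$ if $f_0$ increases and $\lambda>1$ if it decreases.
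\end{remark}

A concave modulus is a continuous, concave, nondecreasing function on $[0,\infty)$ which vanishes exactly at $0$.

\begin{theorem}[Sharpness]\label{sharp}
Let $\omega$ be a concave modulus and let $L:[0,\infty)\to[1,\infty)$ tend to infinity. Suppose that
\[
d\ge2\ \text{ and }\int_0^{1/2}\frac{dp}{\omega(p)}<\infty,\qquad\text{or}\qquad
d=1\ \text{ and }\int_0^{1/2}\frac{\log(1/p)}{\omega(p)}\,dp<\infty .
\]
Then there is $f\in C^\infty(\R^d)$ satisfying (\ref{H}) and (N), such that
\[
|\nabla f(z)|\le|z|L(|z|)\qquad\text{and}\qquad\om(\lambda)\le\omega(|\lambda-1|)\quad\text{for }|\lambda-1|\le\tfrac12 .
\]
\end{theorem}

Thus, for $d\ge2$ and a concave modulus $\omega$, the bound $\om(\lambda)\le\omega(|\lambda-1|)$ near $1$ ensures uniqueness for all $f$ satisfying (\ref{H}) and all bounded measurable data if and only if $\int_0dp/\omega(p)=\infty$.

\section{Proofs}

\subsection{Uniqueness}

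\begin{lemma}\label{change}
Assume (\ref{H}) and (U), and let $M,\varepsilon>0$. There are $\Lambda>0$ and an increasing $\psi\in C^2([-M,M])$ such that $y\le\psi(y)\le y+\varepsilon$ and
\begin{equation}
f(\tilde z)-\psi'(y)f(z)+\tfrac12\psi''(y)|z|^2\le\Lambda+\Lambda|\tilde z-\psi'(y)z|^2
\label{key}
\end{equation}
for all $|y|\le M$ and $z,\tilde z\in\R^d$.
\end{lemma}

\begin{proof}
For $\Lambda\ge13C$ and $0<\lambda<2$, put
\[
m_\Lambda(\lambda)=\sup_{z\ne0,\ \tilde z}\frac{\big(f(\tilde z)-\lambda f(z)-\Lambda-\Lambda|\tilde z-\lambda z|^2\big)^+}{|z|^2}.
\]
By (\ref{H}), the numerator vanishes unless
\[
(\Lambda-3C)\big(1+|\tilde z-\lambda z|^2\big)\le10C|z|^2 .
\]
This has two consequences. First, the supremum may be restricted to $|z|\ge1$, $|\tilde z|\le3|z|$, so $m_\Lambda$ is finite and Lipschitz. Second, $m_\Lambda$ decreases to $\om^{\,+}$ as $\Lambda\to\infty$.

Take $\delta\in(0,1)$ with $4M\delta\le\varepsilon$. By (U) and monotone convergence, we can fix $\Lambda$ so that $k=m_\Lambda+1/\Lambda$ satisfies $\int_{1-\delta}^{1+\delta}d\lambda/k(\lambda)>4M$. Solve
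\[
\psi''=-2k(\psi'),\qquad\psi'(-M)=1+\delta,\qquad\psi(-M)=-M+2M\delta .
\]
The derivative $\psi'$ needs a time longer than $2M$ to reach $1-\delta$. Hence $|\psi'-1|\le\delta$ and $0\le\psi(y)-y\le4M\delta$ on $[-M,M]$. Inequality (\ref{key}) follows from $k\ge m_\Lambda$, and by continuity when $z=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniq}]
Let $v$ be the regular solution given by Proposition \ref{basic}, let $u$ be any solution, and let $M$ bound both. Given $\varepsilon$, take $\psi$ and $\Lambda$ from Lemma \ref{change}. By (\ref{key}), $D=u-\psi(v)$ satisfies $\cL D\le\Lambda+\Lambda|\nabla D|^2$, and $D(0)=g-\psi(g)\le0$. Lemma \ref{explemma} gives $D(t)\le\Lambda t$, so $u(t)-v(t)\le\varepsilon+\Lambda t$. We may exchange $u$ and $v$. Therefore $\|u(s)-v(s)\|\to0$ as $s\to0$. Since $v$ is regular, Lemma \ref{comparison} gives $\|u(t)-v(t)\|\le\|u(s)-v(s)\|$ for $0<s<t$. Hence $u=v$.
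\end{proof}

\subsection{Non-uniqueness}

Let $\square=(0,1)^d$. Functions with compact support in $\square$ are extended periodically, and the measure $|A|$ of a periodic set is that of $A\cap\square$.

We first compute the effect of one fast oscillation of amplitude $\rho$, up to an error which is small compared with $\rho^2$. The proof uses a corrector, as in the perturbed test function method \cite{E}. It is essential that $\rho_0$ below does not depend on $g$, $\lambda$ or $\beta$.

\begin{lemma}\label{cell}
Let $H=\lim q_k^{-2}f(q_k\,\cdot)\in\cH(f)$, let $w$ be a smooth profile with $\mathbf{M}[w^2]=1$, and let $B,\eta>0$. There is $\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$, let $g$ be continuous and periodic, and let $\lambda,\beta\in C_c(\square)$ satisfy $0\le\lambda\le2$ and $|\beta|\le B$. Define periodic functions by setting, for $x\in\overline\square$,
\begin{align*}
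g_k(x)&=g(x)+\rho\lambda(x)\,w(q_kx/\rho)+\rho^2\beta(x)\,w(q_kx/\rho)^2,\\
\bar g(x)&=g(x)+\rho^2\big(I_H(\lambda(x)w)+\beta(x)\big).
\end{align*}
Then $\limsup_{k\to\infty}\|S_Tg_k-S_T\bar g\|\le\eta\rho^2$.
\end{lemma}

\begin{proof}
Put $w_\tau=P_\tau w$. Both $w_\tau$ and $\nabla w_\tau$ decay exponentially. Choose a smooth function $G$, vanishing near the origin, such that
\begin{equation}
\int_0^\infty\sup_{0\le\lambda\le2,\ \theta\in\R^d}\big|(H-G)(\lambda\nabla w_\tau(\theta))\big|\,d\tau\le\frac\eta3 .
\label{G}
\end{equation}
To do so, cut $H$ off near the origin, using $|H(z)|\le C|z|^2$, and then mollify. For numbers $\lambda\in[0,2]$ and $|\beta|\le B$, let $\varphi(\tau,\theta;\lambda,\beta)$ be the solution, periodic in $\theta$, of
\[
\partial_\tau\varphi-\tfrac12\Delta_\theta\varphi=G(\lambda\nabla w_\tau),\qquad\varphi(0,\cdot)=\beta w^2 .
\]
It is smooth in all its variables, and its source vanishes for large $\tau$. Thus, as $\tau\to\infty$, $\nabla_\theta\varphi$ decays exponentially and $\varphi\to\beta+I_G(\lambda w)$, uniformly in the other variables. Put
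\[
e_\rho(\tau)=\sup_{\theta,\lambda,\beta}\big|H(\lambda\nabla w_\tau+\rho\nabla_\theta\varphi)-G(\lambda\nabla w_\tau)\big| .
\]
By (\ref{G}) and dominated convergence, there is $\rho_0$ such that $\int_0^\infty e_\rho\,d\tau\le2\eta/3$ for $\rho\le\rho_0$.

Fix such a $\rho$. Since $S_T$ is a contraction, we may assume by uniform approximation that the functions $g,\lambda,\beta$ are smooth. Write $q=q_k$, $\tau=q^2t/\rho^2$, $\theta=qx/\rho$, and define on $\square$
\[
U(t,x)=g(x)+\rho\lambda(x)w_\tau(\theta)+\rho^2\varphi\big(\tau,\theta;\lambda(x),\beta(x)\big).
\]
It equals $g$ near $\partial\square$, so it extends to a smooth periodic function, and $U(0)=g_k$. Fix $\tau_1>0$. As $k\to\infty$ we have, uniformly in $x$ and in $\tau\le\tau_1$,
\[
\nabla U=q(\lambda\nabla w_\tau+\rho\nabla_\theta\varphi)+O(1),\qquad\cL U=q^2G(\lambda\nabla w_\tau)+O(q).
\]
By the definition of $H$, it follows that $|\cL U-f(\nabla U)|\le q^2(e_\rho(\tau)+\epsilon_k)$ for some numbers $\epsilon_k\to0$. Adding to $U$, or subtracting from it, the time integral of this bound gives a supersolution and a subsolution. Since $q^2dt=\rho^2d\tau$, Lemma \ref{comparison} gives, at the time $t_k=\rho^2\tau_1/q^2$,
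\[
\|S_{t_k}g_k-U(t_k)\|\le\rho^2\big(2\eta/3+\epsilon_k\tau_1\big).
\]
By (\ref{G}), $\|U(t_k)-\bar g\|\le\eta\rho^2/3+r(\tau_1)$, where $r(\tau_1)$ does not depend on $k$ and tends to $0$ as $\tau_1\to\infty$. Finally,
\[
\|S_Tg_k-S_T\bar g\|\le\|S_{t_k}g_k-\bar g\|+\|\bar g-S_{t_k}\bar g\|,
\]
and the last term tends to $0$ by (\ref{squeeze}). Let $k\to\infty$ and then $\tau_1\to\infty$.
\end{proof}

Now assume (N), fix $g_0$ and $c$, and put $b=c/2$. By decreasing $\delta$ and then multiplying $\omega$ by a constant at most $1$, we arrange that $\int_0^\delta dp/(2\omega(p))=b$. Define an odd function $p$ on $[-b,b]$, and then $\psi$, by
\[
\int_0^{p(y)}\frac{dr}{2\omega(r)}=y\quad(0\le y\le b),\qquad\psi(y)=y+\int_y^bp(r)\,dr .
\]
Then $p$ is $C^1$ with $p'=2\omega(|p|)$. Hence $\psi\in C^2([-b,b])$, $0<\psi'<2$, and
\begin{equation}
\psi(\pm b)=\pm b,\qquad\psi(0)>0,\qquad\tfrac12\psi''+\um(\psi')\ge0 .
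\label{lens}
\end{equation}

Let $\mathcal{C}$ be the set of continuous periodic functions with values in $[-b,b]$. For any continuous periodic $s$, put $\Sigma(s)=S_T(g_0+b+s)$. For $s,\tilde s\in\mathcal{C}$, we say that $\tilde s$ is an \emph{$\varepsilon$-successor} of $s$ if $\tilde s=s$ on $\{|s|=b\}$ and, everywhere on $\R^d$,
\[
\Sigma(\tilde s)\le\Sigma(s)+\varepsilon,\qquad\Sigma(\psi(\tilde s))\ge\Sigma(\psi(s))-\varepsilon .
\]
An $\varepsilon'$-successor of an $\varepsilon$-successor is an $(\varepsilon+\varepsilon')$-successor. The next lemma is the main step.

\begin{lemma}\label{stage}
Let $s\in\mathcal{C}$ and $0<\varepsilon<b$. Then $s$ has a $3\varepsilon$-successor $\tilde s$ such that $|\tilde s|=b$ on a periodic open set of measure at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of the oscillations.} Put
\[
A=\frac{e^{8Cb}}{C^2\varepsilon},\qquad\eta=\frac{\varepsilon}{4A}.
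\]
By (\ref{lens}), continuity and compactness, we can split $[-b+\varepsilon,b-\varepsilon]$ into disjoint intervals $J_1,\dots,J_n$, and find $H_i\in\cH(f)$ and smooth profiles $w_i$ with $\mathbf{M}[w_i^2]=1$, such that, with $I_i=I_{H_i}$,
\begin{equation}
I_i(\psi'(y)w_i)-\psi'(y)I_i(w_i)+\tfrac12\psi''(y)\ge-\eta\qquad(y\in J_i).
\label{gain}
\end{equation}
We fix a small $\rho>0$. The conditions imposed on it below involve these objects, but not $s$.

\emph{Step 2: one move.} We claim that any $s\in\mathcal{C}$ with $|\{|s|\le b-\varepsilon\}|\ge\varepsilon$ has a $4\eta\rho^2$-successor $s'$ such that
\begin{equation}
\int_\square e^{4Cs'}dx\ge\int_\square e^{4Cs}dx+C^2e^{-4Cb}\varepsilon\rho^2 .
\label{progress}
\end{equation}

Let $\chi_1,\dots,\chi_n$ be continuous functions with values in $[0,1]$, whose supports are disjoint compact subsets of $\square\cap\{|s|<b-\varepsilon/2\}$. Put
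\[
\Gamma=\sum_i\Big(I_i\big(\psi'(s)\chi_iw_i\big)-\psi'(s)I_i(\chi_iw_i)+\tfrac12\psi''(s)\chi_i^2\Big).
\]
Here and below, $s$ and $\chi_i$ are evaluated at $x$ and act as constants inside $I_i$. The function $\Gamma$ is continuous and periodic, with a bound independent of the $\chi_i$. By the regularity of Lebesgue measure, there is a sequence of such families along which $\chi_i\to1_{\{s\in J_i\}}$ a.e. Along it, $\min(\Gamma,-\eta)\to-\eta$ a.e., by (\ref{gain}). Using Proposition \ref{basic}(iii) and the monotonicity of $S_T$, we can therefore fix the $\chi_i$ so that
\begin{equation}
\Sigma\big(\psi(s)+\rho^2\Gamma\big)\ge\Sigma(\psi(s))-2\eta\rho^2,\qquad\sum_i\int_\square\chi_i^2\,dx\ge\frac\varepsilon2 .
\label{cutoff}
\end{equation}

Let $q^{(i)}$ be a term of a sequence defining $H_i$, write $\hat w_i(x)=w_i(q^{(i)}x/\rho)$, and set
\[
s'=s+\sum_i\big(\rho\chi_i\hat w_i-\rho^2I_i(\chi_iw_i)\big).
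\]
For small $\rho$ we have $|s'-s|\le\varepsilon/2$. Thus $s'\in\mathcal{C}$, and $s'=s$ on $\{|s|=b\}$. The supports being disjoint, Taylor's formula shows that, for small $\rho$, the function $\psi(s')$ is within $\eta\rho^2$ of
\[
s''=\psi(s)+\sum_i\Big(\rho\psi'(s)\chi_i\hat w_i+\tfrac12\rho^2\psi''(s)\chi_i^2\hat w_i^2-\rho^2\psi'(s)I_i(\chi_iw_i)\Big).
\]

We require $\rho$ to be small enough for Lemma \ref{cell} to apply to each $(H_i,w_i)$, with $B=\|\psi''\|$ and with $\eta/(2n)$ in place of $\eta$. Apply that lemma to the $n$th oscillation in $s'$ and in $s''$, treating all other terms as part of $g$. Then apply it to the $(n-1)$th oscillation in the resulting functions, and so on. We find that, if $q^{(1)},\dots,q^{(n)}$ are chosen in this order and each is large enough, then
\[
\|\Sigma(s')-\Sigma(s)\|\le\eta\rho^2,\qquad\big\|\Sigma(s'')-\Sigma\big(\psi(s)+\rho^2\Gamma\big)\big\|\le\eta\rho^2 .
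\]
With (\ref{cutoff}), this shows that $s'$ is a $4\eta\rho^2$-successor of $s$.

As $q^{(i)}\to\infty$, $\hat w_i$ converges weakly to $0$ and $\hat w_i^2$ to $1$. Hence, when all the $q^{(i)}$ are large,
\[
\int_\square\big(e^{4Cs'}-e^{4Cs}\big)dx\ge\rho^2\sum_i\int_\square e^{4Cs}\big(8C^2\chi_i^2-4C\,I_i(\chi_iw_i)\big)dx-C_1\rho^3,
\]
where $C_1$ does not depend on $s$ or on the $\chi_i$. By (\ref{Ibound}) and (\ref{cutoff}), the right side is at least $2C^2e^{-4Cb}\varepsilon\rho^2-C_1\rho^3$. This proves (\ref{progress}) for small $\rho$.

\emph{Step 3: iteration.} Starting from the given $s$, repeat Step 2, with the same $\rho$, as long as its hypothesis holds. The integral in (\ref{progress}) stays between $0$ and $e^{4Cb}$, so there are at most $A/\rho^2$ moves. Since $4\eta A=\varepsilon$, we end with an $\varepsilon$-successor $s^*$ of $s$ such that the open set $\{|s^*|>b-\varepsilon\}$ has measure at least $1-\varepsilon$. Let $\tilde s$ be $bs^*/(b-\varepsilon)$ truncated at $\pm b$. Then $|\tilde s|=b$ on this open set, $|\tilde s-s^*|\le\varepsilon$ and $|\psi(\tilde s)-\psi(s^*)|\le2\varepsilon$. Thus $\tilde s$ is a $2\varepsilon$-successor of $s^*$.
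\end{proof}

\begin{proof}[Proof of Theorem \ref{nonuniq}]
Put $\kappa=\psi(0)/2$ and choose $\varepsilon_n\in(0,b)$ with $6\sum_{n\ge1}\varepsilon_n\le\kappa$. Let $s_0=0$, and let $s_n$ be the $3\varepsilon_n$-successor of $s_{n-1}$ given by Lemma \ref{stage}. Since $\Sigma(\psi(s_0))-\Sigma(s_0)=2\kappa$, we have
\begin{equation}
\Sigma(\psi(s_n))-\Sigma(s_n)\ge\kappa\qquad\text{for all }n .
\label{gap}
\end{equation}

The interiors of the sets $\{s_n=b\}$ increase to a periodic open set $E$. Those of $\{s_n=-b\}$ increase to an open set $E'$ disjoint from $E$. The complement of $E\cup E'$ is a null set, and it contains $\partial E$. Because $\psi(\pm b)=\pm b$, both $b+s_n$ and $b+\psi(s_n)$ converge to $c1_E$ at every point of $E\cup E'$. By Proposition \ref{basic}(iii), along a common subsequence, $S_t(g_0+b+s_n)$ and $S_t(g_0+b+\psi(s_n))$ converge to regular solutions $u^-$ and $u^+$ with datum $g_0+c1_E$. By (\ref{gap}), $u^+(T)\ge u^-(T)+\kappa$.

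Finally, let $u^-(T,0)<\ell<u^+(T,0)$. For large $n$ in the subsequence, continuity gives $r_n\in[0,1]$ with $\Sigma\big((1-r_n)s_n+r_n\psi(s_n)\big)(0)=\ell$. These data have the same limit a.e., so Proposition \ref{basic}(iii) gives a regular solution whose value at $(T,0)$ is $\ell$.
\end{proof}

\subsection{Examples and sharpness}

Let $w^*$ be the $2$-periodic function on $\R$ with mean zero whose slope is $1$ on $(0,1)$ and $-1$ on $(1,2)$. Then $\mathbf{M}[(w^*)^2]=1/12$. Put $v(\tau,\theta)=\partial_\theta P_\tau w^*(\theta)$, so that $v(\tau,\theta+1)=-v(\tau,\theta)$. For $0<\theta<1$, $v(\tau,\theta)$ is the probability that a Brownian motion started at $\theta$ stays in $(0,1)$ up to time $\tau$. Hence
\begin{equation}
1-2e^{-1/(32\tau)}\le v(\tau,\theta)\le1\qquad(\tfrac14\le\theta\le\tfrac34).
\label{plateau}
\end{equation}
The slope therefore stays within $p$ of $1$ on a set of measure at least $c_1/\log(1/p)$, for small $p$. This is what allows an average along the heat flow to detect a singularity of $H$.

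\begin{lemma}\label{root}
Let $a(y)=\operatorname{sgn}(\sin y)|\sin y|^{1/2}$, $\gamma\in\R$ and $\varepsilon>0$. If $\cH(f)$ contains both functions $H_\pm(z)=|z|^2\big(\gamma\pm\varepsilon a(\log|z|)\big)$, then (N) holds.
\end{lemma}

\begin{proof}
Take the profile $w(\theta)=w^*(\theta_1)$. Let $r=\log\lambda$ be small and nonzero, and let $\pm$ be the sign of $r$. With $d_r(y)=\pm(a(y+r)-a(y))$, we have
\[
Q(H_\pm,w,\lambda)=12\varepsilon\lambda^2\int_0^\infty\!\!\int_0^1v^2\,d_r(\log v)\,d\theta\,d\tau+O(|r|).
\]
The function $d_r$ is nonnegative on $[-1,0]$, and it is at least $c_1|r|^{1/2}$ on $[-|r|/4,0]$. By (\ref{plateau}), the set $\{\log v\ge-1\}$ contributes at least $c_1|r|^{1/2}/\log(1/|r|)$ to the integral.

We show that the set $\{\log v<-1\}$ contributes $O(|r|^{3/4})$. Put $\nu=|r|^{1/4}$ and, for $j\ge1$,
\[
B_j=\{(\tau,\theta):|\log v(\tau,\theta)+j\pi|\le\nu^2\}.
\]
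We have $|a'(y)|\le C_1\operatorname{dist}(y,\pi\mathbb{Z})^{-1/2}$. Hence $|d_r(\log v)|\le C_1|r|^{3/4}$ on the part of $\{\log v<-1\}$ outside the $B_j$. On $B_j$ we have $|d_r|\le C_1|r|^{1/2}$ and $v^2\le C_1e^{-2\pi j}$. It is thus enough to prove that $B_j$ has measure at most $C_1j\nu$.

Since $\partial_\theta^2v=2\partial_\tau v\le0$, the function $v(\tau,\cdot)$ is concave on $(0,1)$. Its maximum is $V(\tau)=v(\tau,\frac12)$. The ratio $-V'/V$ is continuous and positive for $\tau>0$, and it tends to $\pi^2/2$ at infinity. It is therefore bounded below by a positive constant on $\{V\le\frac12\}$. Consequently $B_j\subset\{\tau\le C_1j\}$, and the times with $|\log V+j\pi|\le2\nu$ form a set of measure at most $C_1\nu$. At any other time for which the section of $B_j$ is not empty, $\log V>-j\pi+2\nu$. On that section, concavity gives $|\partial_\theta v|\ge2(V-v)\ge2\nu e^{-j\pi}$, while $v$ ranges in an interval of length at most $3\nu^2e^{-j\pi}$. The section has at most two components, so its length is at most $3\nu$. This proves the bound on $B_j$.

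We conclude that $\um(\lambda)\ge|\lambda-1|^{2/3}$ near $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{examples}]
(i) The bounds on $f$ and $\nabla f$ follow by direct computation. As $\epsilon\to0$, $y(y^2+\epsilon^2)^{-1/4}$ converges uniformly to $\operatorname{sgn}(y)|y|^{1/2}$. Thus $q^{-2}f(q\,\cdot)$ converges to $H_+$ along $q=e^{2k\pi}$ and to $H_-$ along $q=e^{(2k+1)\pi}$, with $\gamma=\frac12$. Lemma \ref{root} applies.

(ii) Let $H$ be one of the functions $H_\pm$ with $\gamma=0$ and $\varepsilon=C$. Let $O_n(H)$ be the set of those $f$ for which there is $q\ge n$ with $|q^{-2}f(qz)-H(z)|<1/n$ on $\{|z|\le n\}$. This set is open. It is also dense: given $f_0$ and a continuous compactly supported $\chi$ with $0\le\chi\le1$, the function $\chi f_0+(1-\chi)q^2H(\cdot/q)$ satisfies (\ref{H}) and belongs to $O_n(H)$ for large $q$. On $\bigcap_n(O_n(H_+)\cap O_n(H_-))$, Lemma \ref{root} applies.
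\end{proof}

In dimension at least two, the logarithm lost in (\ref{plateau}) can be recovered. A slow wave keeps one component of the gradient at the singularity of $H$ while a fast wave in another direction is dissipated.\medskip

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Step 1: the building blocks.} Let $\zeta$ be smooth, with values in $[0,1]$ and compact support in $\{\frac14<|z|<4\}$, and equal to $1$ on $\{\frac13\le|z|\le3\}$. For $j\ge1$, put
\[
H_j(z)=\zeta(z)\,\alpha(j|z_d|),\qquad\alpha(y)=\omega\big(\min\{(y-1)^+,1\}\big).
\]
For $|\lambda-1|\le\frac12$ we have, uniformly in $j$ and $z$,
\begin{equation}
H_j(\lambda z)-\lambda H_j(z)=\zeta(\lambda z)\big(\alpha(\lambda j|z_d|)-\alpha(j|z_d|)\big)+O\big(|\lambda-1|\,|z|^2\big).
\label{split}
\end{equation}
By concavity, $|\alpha(\lambda y)-\alpha(y)|\le4\omega(|\lambda-1|)$ for $y\ge0$. Hence
\begin{equation}
|H_j(\lambda z)-\lambda H_j(z)|\le C_1\omega(|\lambda-1|)\,|z|^2 .
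\label{modulus}
\end{equation}
Let $\lambda=1+p$ with $0<p\le\frac14$. The first term on the right of (\ref{split}) is nonnegative. It is at least $\omega(p)/2$ when $\frac12\le|z|\le2$ and $1-p/4\le j|z_d|\le1$.

\emph{Step 2: the case $d=1$.} By (\ref{plateau}) and Step 1,
\[
Q(H_1,w^*,1+p)\ge c_1\frac{\omega(p)}{\log(1/p)}-C_1p .
\]
Since $p/\omega(p)$ is nondecreasing,
\[
\frac38\,\frac{p\log^2(1/p)}{\omega(p)}\le\int_p^{\sqrt p}\frac{\log(1/r)}{\omega(r)}\,dr\longrightarrow0\qquad(p\to0).
\]
The term $C_1p$ is therefore negligible. We set $\omega_1(p)=\omega(p)/\log(1/p)$ and $\mathcal{K}=\{H_1,-H_1\}$.

\emph{Step 3: the case $d\ge2$.} Let $j\ge2$ and $2^{-j-1}\le p\le2^{-j}$. The profile $w_j(\theta)=w^*(\theta_1)+w^*(\theta_d/j)$ has $\mathbf{M}[w_j^2]=1/6$, and
\[
\nabla P_\tau w_j(\theta)=\big(v(\tau,\theta_1),0,\dots,0,\ j^{-1}v(\tau/j^2,\theta_d/j)\big).
\]
Suppose that $\tau\le1/(32\log4)$ and that $\theta_1$ and $\theta_d/j$ lie in $[\frac14,\frac34]$. By (\ref{plateau}), this vector $z$ satisfies $\frac12\le|z|\le2$ and $1\ge j|z_d|\ge1-2\cdot4^{-j^2}\ge1-p/4$. Hence
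\[
Q(H_j,w_j,1+p)\ge c_1\omega(p)-C_1p,
\]
with constants independent of $j$. The term $C_1p$ is again negligible, because $\omega(p)/p$ is monotone and unbounded near $0$. We set
\[
\vartheta(p)=\Big(\int_0^p\frac{dr}{\omega(r)}\Big)^{1/2},\qquad\omega_1=\vartheta\omega,\qquad\mathcal{K}=\{\pm\vartheta(2^{-j})H_j:j\ge2\}.
\]
Note that $\int_0^pdr/\omega_1(r)=2\vartheta(p)$.

\emph{Step 4: gluing.} In both cases $\omega_1$ is continuous and nondecreasing, $\omega_1(0)=0$, and $1/\omega_1$ is integrable at $0$. The set $\mathcal{K}$ is countable, symmetric and relatively compact for $\|\cdot\|$. For $\lambda>1$ close to $1$, we have shown that
\[
\sup_{H\in\mathcal{K},\ w}Q(H,w,\lambda)\ge c_1\omega_1(|\lambda-1|).
\]
The identity $Q(-H,w/\lambda,\lambda)=\lambda^3Q(H,w,1/\lambda)$ extends this to $\lambda<1$. Thus (N) holds for any $f$ with $\mathcal{K}\subset\cH(f)$.

Let $(H^k)$ be a sequence in $\mathcal{K}$ which takes each value infinitely often. Choose smooth $G_k$, with compact support in $\{\frac14<|z|<4\}$, such that $\|G_k-H^k\|\le1/k$. Choose $q_k\ge1$ such that $q_{k+1}\ge100kq_k$ and $L\ge4\|\nabla G_k\|$ on $[q_k/4,\infty)$. Put
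\[
f(z)=\sum_{k\ge1}q_k^2\,G_k(z/q_k).
\]
The terms have disjoint supports. So $f$ is smooth, satisfies (\ref{H}) and $|\nabla f(z)|\le|z|L(|z|)$, and $\mathcal{K}\subset\cH(f)$. For $|\lambda-1|\le\frac12$, each pair $z,\tilde z$ in the limit (\ref{upper}) meets the support of at most one term. The $G_k$ are uniformly equicontinuous, so (\ref{modulus}) gives $\om(\lambda)\le C_1\omega(|\lambda-1|)$. Multiplying $f$ by a small positive constant preserves (N) and removes the factor $C_1$.
\end{proof}

\section{Applications}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. Let $h<h'$ be bounded uniformly continuous functions on $[0,T]\times\R^d$, and let $g$ be a Borel function with $h(T,\cdot)\le g\le h'(T,\cdot)$. Consider the reflected BSDE
\begin{equation}
\left\{
\begin{array}{l}
\displaystyle Y_t=g(W_T)+\int_t^Tf(Z_s)\,ds+\int_t^T(dK_s^+-dK_s^-)-\int_t^TZ_s\,dW_s,\medskip\\
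h(t,W_t)\le Y_t\le h'(t,W_t),\qquad0\le t\le T .
\end{array}
\right.
\label{rbsde}
\end{equation}
All processes are progressively measurable, $Y$ is continuous, and $\int_0^T|Z_s|^2ds<\infty$ a.s. The processes $K^\pm$ are continuous, nondecreasing and start at $0$. Moreover $K^+$ increases only when $Y=h$, and $K^-$ only when $Y=h'$. By \cite[Theorem 3.2]{HH}, an equation of this type has a solution whenever its coefficient is continuous with quadratic growth and its barriers are bounded, continuous and strictly separated. In particular (\ref{rbsde}) has a solution under (\ref{H}).

\begin{proposition}\label{bsde}
Assume (\ref{H}).
\begin{enumerate}
\item[(i)] If (U) holds, or if $g\in BUC$, then (\ref{rbsde}) has exactly one solution.
\item[(ii)] Assume (N), and let $E$ be given by Theorem \ref{nonuniq} with $g_0=0$ and $c=1$. For $g=1_E$ and $h'=-h=2+CT$, the initial values $Y_0$ of the solutions of (\ref{rbsde}) cover an interval of length at least $\kappa$.
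\end{enumerate}
\end{proposition}

\begin{proof}
Let $u$ be a regular solution of (\ref{pde}), and put $V_t=u(T-t,W_t)$ and $\xi_t=\nabla u(T-t,W_t)$. It\^o's formula for functions with generalized derivatives \cite[Section 2.10]{Kr} gives
\begin{equation}
dV_t=-f(\xi_t)\,dt+\xi_t\,dW_t\qquad(t<T).
\label{V}
\end{equation}
By (\ref{squeeze}) and martingale convergence, $V_t\to g(W_T)$ a.s.\ as $t\to T$. It\^o's formula for $e^{4CV}$ gives $\mathbb{E}\int_0^T|\xi_t|^2dt<\infty$. In the setting of (ii), $|V|\le1+CT$, so $(V,\xi,0,0)$ solves (\ref{rbsde}). Thus (ii) follows from Theorem \ref{nonuniq}.

For (i) we use the following fact.
\begin{enumerate}
\item[$(*)$] Let $D$ be a bounded continuous semimartingale on a compact time interval, with martingale part $\int N\,dW$ and a nonpositive final value. If $dD\ge-\Lambda|N|^2dt+N\,dW$ on $\{D>0\}$, with $\Lambda>0$, then $D\le0$.
\end{enumerate}
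Indeed, $\Phi(y)=((e^{2\Lambda y}-1)^+)^3$ is $C^2$ and satisfies $\Phi''\ge2\Lambda\Phi'\ge0$. So $\Phi(D)$ is a bounded submartingale ending at $0$.

Let $Y$ be the first component of any solution, and let $\varepsilon>0$. We construct a process which does not depend on $Y$ and stays within $3\varepsilon$ of it.

\emph{Near $T$.} Assume (U), and fix $u$ and $V$ as above. By (\ref{squeeze}) and the uniform continuity of the barriers, $h-\varepsilon\le V\le h'+\varepsilon$ on a deterministic interval $[t_0,T]$ with $t_0<T$. Take $\psi$ and $\Lambda$ from Lemma \ref{change}, with $M$ bounding $u$, $h$ and $h'$. Increase $t_0$ so that $\Lambda(T-t_0)\le\varepsilon$. Consider
\[
Y_t-\psi(V_t)-\varepsilon-\Lambda(T-t)\qquad\text{and}\qquad V_t-\psi(Y_t)-\varepsilon-\Lambda(T-t).
\]
Where the first is positive, $Y>h$ and $dK^+=0$. Where the second is positive, $Y<h'$ and $dK^-=0$. By (\ref{key}), the fact $(*)$ applies to both, and $|Y-V|\le3\varepsilon$ on $[t_0,T]$. Put $\phi_0=u(T-t_0,\cdot)$, which is Lipschitz. If instead $g\in BUC$, take $t_0=T$ and a Lipschitz function $\phi_0$ within $3\varepsilon$ of $g$.

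\emph{On $[0,t_0]$.} Choose Lipschitz functions $l,l'$ with $h-\varepsilon\le l\le h$ and $h'\le l'\le h'+\varepsilon$. Let $R$ be a Lipschitz constant for $l$, $l'$ and $\phi_0$, and take a partition $t_0>t_1>\dots>t_n=0$. Suppose that $\phi_j$ is $R$-Lipschitz and $|Y_{t_j}-\phi_j(W_{t_j})|\le3\varepsilon$. Truncating $\phi_j$ between $l(t_j,\cdot)$ and $l'(t_j,\cdot)$ gives a function $\hat\phi_j$ with the same two properties. On $[t_{j+1},t_j]$, put $V_t=S_{t_j-t}\hat\phi_j(W_t)$. It satisfies (\ref{V}) with $|\xi|\le R$. Also,
\[
\|S_t\hat\phi_j-\hat\phi_j\|\le R\sqrt{td}+C(1+R^2)t .
\]
So $h-2\varepsilon\le V\le h'+2\varepsilon$, provided that the mesh is small in terms of $\varepsilon$, $R$, $C$, $d$ and the barriers. By (\ref{local}), the fact $(*)$ applies to $\pm(Y_t-V_t)-3\varepsilon-\eta(t_j-t)$ for every $\eta>0$. Hence $|Y-V|\le3\varepsilon$ on $[t_{j+1},t_j]$, and we continue with $\phi_{j+1}=S_{t_j-t_{j+1}}\hat\phi_j$.

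Any two solutions therefore differ by at most $6\varepsilon$, so $Y$ is unique. It determines $Z$ and $K^+-K^-$, and also $K^+$ and $K^-$ because $h<h'$.
\end{proof}

\begin{remark}
The phenomenon is visible within the assumptions of \cite{HRZ}. In that game, take the uncontrolled state $x+W$, the coefficient (\ref{example}) and the barriers of Proposition \ref{bsde}(ii). For a terminal payoff $\phi\in BUC$ with values in $[0,1]$, the value at $(0,x)$ is $S_T\phi(x)$, by Proposition \ref{bsde}(i). Let $\phi\le1_E\le\phi'$ be two such payoffs. Lemma \ref{comparison} and Lipschitz approximation give
\[
S_T\phi'(x)-S_T\phi(x)\ge u^+(T,x)-u^-(T,x)\ge\kappa .
\]
Yet $\phi$ and $\phi'$ can be chosen to agree outside an arbitrarily small neighbourhood of the null set $\partial E$. Smoothing this digital payoff from below and from above thus leads to different values.
\end{remark}

\begin{remark}
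Two questions remain open. Conditions (U) and (N) are not complementary, and we do not have a necessary and sufficient condition for an individual $f$. Also, in dimension one our results leave a logarithmic gap. For $\omega(p)=p\log^\gamma(1/p)$ near $0$, the bound $\om(\lambda)\le\omega(|\lambda-1|)$ gives uniqueness if $\gamma\le1$. It does not if $\gamma>1$ and $d\ge2$, or if $\gamma>2$ and $d=1$. We do not know what happens for $d=1$ and $1<\gamma\le2$.
\end{remark}

\end{document}
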